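# How Long Is the Social Welfare Frontier? Exact Portfolios for Random Pools of Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

When a reinforcement learning (RL) policy affects several stakeholders, a decision-maker who is unsure which generalized $p$-mean to maximize can be offered a portfolio of policies. Known bounds on portfolio size diverge as the approximation factor tends to one. In experiments with finite pools of policies, however, a handful appear to be optimal for all $p\le 1$. We ask how many policies an *exact* portfolio typically needs.

Consider $M$ policies whose returns to $N$ stakeholders are independent, with densities bounded above and below on a common interval. We prove that the smallest exact portfolio has expected size $\Theta(\min\{M,\sqrt m\,\ln(eN/m)\})$, where $m=\min\{N,\ln M\}$. Thus $O(\sqrt N)$ policies suffice in expectation, however large the pool is. For arbitrary independent returns and fixed $N$, we prove the bound $(\ln M)^{\lceil\log_2N\rceil+o(1)}$, whose exponent is optimal for $N\le4$. The Pareto front has size of order $(\ln M)^{N-1}$.

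## 1. Introduction

We consider a decision-maker who must deploy one of $M$ pre-trained policies, each of which gives different returns to $N$ stakeholders. The generalized $p$-means aggregate these returns into one number. They include Egalitarian ($p=-\infty$), Nash ($p=0$) and Utilitarian ($p=1$) welfare, and the best policy depends on $p$.

Kim et al. (2025) proposed presenting a portfolio that contains an $\alpha$-approximate policy for each $p\le1$. They construct one of size $O(\ln\kappa/\ln(1/\alpha))$, where $\kappa$ is the ratio of the largest reward to the smallest. This bound gives nothing at $\alpha=1$, and in the worst case an exact portfolio must contain the whole pool.

Their experiments suggest that the worst case is unusual. With $10{,}000$ randomly generated policies and $12$ stakeholders, four policies reach a measured approximation factor of $1.000$. With $200$ policies and $59$ stakeholders, seven do. This raises the following question.

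> *How many policies in a random pool are optimal for some $p$?*

For Pareto optimality, the corresponding count is classical and is studied for vectors with independent coordinates. We use the same model and find that the $p$-mean frontier is far smaller.

### 1.1. Summary of Contributions

1. For densities bounded above and below, we determine the expected size of the smallest exact portfolio up to constant factors, for all $M$ and $N$ (Theorem 4.1). Its order stops growing once $M\ge e^N$.
2. We show that $K$ values of $p$, fixed before the pool is seen, yield an exactly optimal policy for any given $p$ with probability $1-O(\sqrt N/K)$ (Corollary 4.2).
3. Assuming only independence, we lower the exponent $N-1$ of the Pareto bound to $\lceil\log_2N\rceil$ (Theorem 4.3). This exponent is optimal for $N\le4$. For $N\ge5$, we show only that the optimal exponent lies between $2$ and $\lceil\log_2N\rceil$.

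### 1.2. Example

Let all returns be independent and uniform on $[1,2]$. One policy dominates another with probability $2^{-N}$, so nearly every policy is Pareto optimal when $M\le2^{N/2}$. The expected sizes compare as follows.

| Pool size | Pareto front | Smallest exact portfolio |
|---|---|---|
| $M=N$ | $(1-o(1))N$ | $\Theta((\ln N)^{3/2})$ |
| $M=2^{N/2}$ | $(1-o(1))2^{N/2}$ | $\Theta(\sqrt N)$ |
| $M\to\infty$, $N$ fixed | $\sim(\ln M)^{N-1}/(N-1)!$ | $\Theta(\sqrt N)$ |

The experimental pools of Kim et al. have correlated returns. They motivate our model but are not instances of it.

## 2. Related Work

**Portfolios.** Gupta et al. (2025) bound approximate portfolios for conic combinations and for families that interpolate between sum and maximum. Kim et al. (2026) treat weighted rewards in language model alignment. These size bounds also diverge as the error vanishes. Marthe et al. (2025) compute the policies that are optimal across the parameter of the entropic risk measure. Armstrong and Mattei (2026) study power means of random utilities in order to design a voting rule for a given $p$. We know of no earlier average-case count of the $p$-mean frontier.

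**Random maxima and envelopes.** For independent continuous coordinates and fixed $N$, the expected number of Pareto optima is asymptotic to $(\ln M)^{N-1}/(N-1)!$ (Barndorff-Nielsen and Sobel, 1966; see also Bentley et al., 1978). This is the best previous bound on our quantity that we know. Linear objectives do not reduce its order, since uniform points in a cube have $\Theta_N((\ln M)^{N-1})$ convex hull vertices (Dwyer, 1988).

Borgwardt (1987) analyzes one-parameter families of linear objectives under rotationally symmetric laws. Jindal et al. (2020) show that a polynomial with $k$ fixed exponents and Gaussian coefficients has $O(\sqrt k)$ expected real zeros. Comparing two policies also leads to an exponential sum, but its exponents are random, and we need the envelope of arbitrarily many curves.

**Methods.** Our first upper bound combines the zero-counting method of Kac (1943) with exponential tilting in the style of Bahadur and Ranga Rao (1960). The main work is to make the estimates uniform in $p$, $N$ and $M$. Our second upper bound adapts the halving argument of Gusfield (1980) for parametric shortest paths and uses the sampling technique of Clarkson and Shor (1989).

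## 3. Preliminaries

### 3.1. Policy Pools and Social Welfare

Throughout, $M,N\ge2$. A pool consists of policies $\pi_1,\dots,\pi_M$, where $\pi_j$ has expected return vector $\mathbf x_j\in\mathbb R_{>0}^N$. We use scalarized expected returns, so the value of $\pi_j$ is $f(\mathbf x_j,p)$, where
$$f(\mathbf x,p)=\Big(\frac1N\sum_{i=1}^Nx_i^p\Big)^{1/p}.$$
The cases $p=0$ and $p=-\infty$ are defined by continuity.

For $I\subseteq[N]$, put $T_I(\mathbf x,p)=\sum_{i\in I}(x_i^p-1)/p$, again extended continuously to $p=0$. For finite $p$, the functions $f$ and $T_{[N]}$ rank policies identically. A nonzero exponential sum with at most $2N$ terms has fewer than $2N$ real zeros. Hence two policies tie under $T_I$ at fewer than $2N$ values of $p$, unless their entries in $I$ agree up to order.

### 3.2. Random Pools

**Assumption 3.1 (Independent pool).** The vectors $\mathbf x_1,\dots,\mathbf x_M$ are i.i.d. and have independent coordinates. Different coordinates may have different laws.

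**Assumption 3.2 (Regular pool).** In addition, every coordinate is supported on $[L,U]$, where $0<L<U$, and has a density within a factor $\beta_0$ of the uniform density there. We write $\kappa=U/L$.

### 3.3. Exact Portfolios

**Definition 3.3.** An *exact portfolio* is a subset of the pool that contains an optimal policy for every $p\in[-\infty,1]$. We denote its minimum size by $K^*$.

For atomless laws, there are almost surely finitely many ties. A *switch* is a value $p<1$ at which the optimal policies immediately to the left and right differ. Let $W$ be the number of switches. By continuity, $K^*$ is the number of policies that are uniquely optimal on some open interval. In particular, $K^*\le\min\{M,W+1\}$.

## 4. The Size of Exact Portfolios

We state our results here and describe the ideas behind them. Complete proofs are in Appendix A.

### 4.1. Regular Pools

**Theorem 4.1.** *Let $m=\min\{N,\ln M\}$ and $\Psi=\sqrt m\,\ln(eN/m)$. Every regular pool satisfies*

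1. $\mathbb E\,W=O(\Psi)$, *and*
2. $\mathbb E\,K^*=\Theta(\min\{M,\Psi\})$.

*The constants depend only on $\kappa$ and $\beta_0$. In particular, $\mathbb E\,K^*=O(\sqrt N)$ for all $M$, and this order is attained whenever $M\ge e^N$.*

**Upper bound.** The optimal policy lies near the top $1/M$ quantile of welfare. The natural scale for negative $p$ at that quantile is $\chi\approx1+|p|M^{-1/N}$, and about $N/\chi$ stakeholders then have a substantial effect on welfare. We show that switches occur at rate $O(\sqrt{\min\{\ln M,N/\chi\}})$ per unit of $\ln\chi$, until $\chi$ is of order $N$. Integrating this rate gives $\Psi$.

**Lower bound.** Counting switches is not enough, because a policy can become optimal repeatedly. We choose $\Omega(\Psi)$ values of $p$, spaced $1/\sqrt m$ apart in $\ln|p|$, and show that their top-quantile events overlap little.

### 4.2. A Fixed Grid under a Budget Constraint

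Our bound on the switching rate is explicit, so it also indicates where to spend a limited number of optimization calls.

**Corollary 4.2.** *For every $K\ge1$, there are $p_1,\dots,p_K$, depending only on $M,N,\kappa,K$, with the following property. For every regular pool and every fixed $p\in[-\infty,1]$, one of the optimal policies for $p_1,\dots,p_K$ is optimal for $p$ with probability $1-O(\Psi/K)$.*

### 4.3. Arbitrary Independent Pools

Without regularity, the frontier can keep growing with $M$. For large $N$, it still grows much more slowly than the Pareto bound. Here $\log^*$ denotes the iterated logarithm.

**Theorem 4.3.** *Fix $N$.*

1. *Every independent pool satisfies $\mathbb E\,K^*=O_N\big((\ln M\cdot\log^*M)^{\lceil\log_2N\rceil}\big)$.*
2. *For every large $M$, some independent pool with returns in $[1/2,3]$ satisfies $\mathbb E\,K^*=\Omega\big((\ln M/\ln\ln M)^{\min\{N-1,2\}}\big)$.*

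For the upper bound, we divide the stakeholders into two halves and score each policy on each half. The optimal policy lies on the Pareto front of these two scores, and we count the changes of this planar front as $p$ varies. Each doubling of $N$ costs about one factor of $\ln M$.

## 5. Conclusion

In a regular random pool, $O(\sqrt N)$ policies suffice in expectation to optimize every $p$-mean exactly, and Theorem 4.1 gives the correct order for every pool size. The distribution-free exponent for $N\ge5$ remains open. It would also be useful to identify which correlations preserve small portfolios. Some restriction is necessary, as the remark at the end of Appendix A shows.

## References

- Armstrong, B. and Mattei, N. Optimal voting: Beyond a utilitarian view. arXiv:2610.33293, 2026.
- Bahadur, R. R. and Ranga Rao, R. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.
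- Barndorff-Nielsen, O. and Sobel, M. On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.* 11, 1966.
- Bentkus, V. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 2005.
- Bentley, J. L., Kung, H. T., Schkolnick, M., and Thompson, C. D. On the average number of maxima in a set of vectors and applications. *J. ACM* 25, 1978.
- Borgwardt, K. H. *The Simplex Method: A Probabilistic Analysis.* Springer, 1987.
- Clarkson, K. L. and Shor, P. W. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
- Dwyer, R. A. On the convex hull of random points in a polytope. *J. Appl. Probab.* 25, 1988.
- Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- Gupta, S., Moondra, J., and Singh, M. Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555, 2025.
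- Gusfield, D. *Sensitivity Analysis for Combinatorial Optimization.* PhD thesis, UC Berkeley, 1980.
- Jindal, G., Pandey, A., Shukla, H., and Zisopoulos, C. How many zeros of a random sparse polynomial are real? *ISSAC*, 2020.
- Kac, M. On the average number of real roots of a random algebraic equation. *Bull. AMS* 49, 1943.
- Kim, C. W., Moondra, J., Verma, S., Pollack, M., Kong, L., Tambe, M., and Gupta, S. Navigating the social welfare frontier: Portfolios for multi-objective reinforcement learning. *ICML*, 2025.
- Kim, C. W., Moondra, J., Nahavandi, R., Perrault, A., Tambe, M., and Gupta, S. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.
- Marthe, A., Bounan, S., Garivier, A., and Vernade, C. Efficient risk-sensitive planning via entropic risk measures. arXiv preprint, 2025.
- Szemerédi, E. On a problem of Davenport and Schinzel. *Acta Arith.* 25, 1974.

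## Appendix A. Omitted Proofs

We use three published results.

- **Local limit theorem** (Feller, 1971, §XV.5). The density of the standardized sum of $n$ independent uniform variables on $[0,1]$ converges uniformly to the standard normal density.
- **Berry–Esseen bound** (Bentkus, 2005). Let $X_i\in\mathbb R^2$ be independent and centered, and suppose their sum has identity covariance. On every convex set, the law of the sum differs from the standard normal law by $O(\sum_i\mathbb E|X_i|^3)$.
- **Davenport–Schinzel bound** (Szemerédi, 1974). The upper envelope of $n\ge2$ continuous functions, any two of which meet at most $s$ times, has $O_s(n\log^*n)$ pieces.

### A.1. Proof of Theorem 4.1 and Corollary 4.2

In this subsection, the constants $c,C>0$ and those hidden in $\lesssim$ and $\asymp$ depend only on $\kappa$ and $\beta_0$.

Put $\Lambda=\ln\kappa$, $d_i=\ln(U/x_i)/\Lambda\in[0,1]$ and $\theta=-p\Lambda\in[-\Lambda,\infty)$. Then
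$$f(\mathbf x,p)=Ue^{-\Lambda g_\theta(\mathbf d)},\qquad g_\theta(\mathbf d)=\frac1\theta\ln\Big(\frac1N\sum_ie^{\theta d_i}\Big),$$
so optimal policies minimize $g_\theta$. The law $\mu$ of $\mathbf d$ has density $\rho=\prod_i\rho_i$, with $\beta^{-1}\le\rho_i\le\beta$ for some $\beta=\beta(\kappa,\beta_0)$.

Let $F_\theta$ be the distribution function of $g_\theta$, which is continuous and strictly increasing on $[0,1]$. Write $Z=\partial_\theta g_\theta$ and $\theta_+=\max\{\theta,0\}$.

For a level $r$ and a Borel function $h\ge0$, define
$$\langle h\rangle_r=\int_{\{g_\theta=r\}}\frac{h\rho}{|\nabla g_\theta|}\,dA
=\mathbb E\left[\frac{h\,\rho_i}{\partial_ig_\theta}\Big|_{d_i=D_i}\right].\tag{1}$$
Here $D_i\in(0,1)$ solves $g_\theta=r$ given the other coordinates, and the integrand is zero if there is no solution. The equality holds for every $i$ and $r$, by writing the surface as a graph. As a function of $r$, $\langle h\rangle_r$ is a density of the measure $\mathbb E[h;\,g_\theta\in dr]$. For $u\in(0,1)$, put
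$$\Phi(\theta,u)=\inf_{z\in\mathbb R}\langle|Z-z|\rangle_{F_\theta^{-1}(u)}.$$

We first reduce the number of switches to $\Phi$.

**Lemma A.1.** *The expected number of switches with $\theta$ in an interval $E$ is at most*
$$M(M-1)\int_E\int_0^1(1-u)^{M-2}\,\Phi(\theta,u)\,du\,d\theta.$$

*Proof.* At a switch, two policies $\mathbf d,\mathbf d'$ tie and no other policy is better. Given the pair and a tie point $\theta$, the latter event has probability $(1-F_\theta(g_\theta(\mathbf d')))^{M-2}$.

Fix $\mathbf d'$ and $d_2,\dots,d_N$. Ties are the solutions of $d_1=D(\theta)$, where $D$ is a $C^1$ function on an open set and $|D'|=|Z(\mathbf d)-Z(\mathbf d')|/\partial_1g_\theta(\mathbf d)$. Integrate over $d_1$ using the area formula
$$\int\sum_{\theta:D(\theta)=y}\varphi(\theta)\,dy=\int\varphi(\theta)|D'(\theta)|\,d\theta.$$
By (1), the expected number of switches is at most
$$\binom M2\int_E\mathbb E_{\mathbf d'}\Big[(1-F_\theta(g_\theta(\mathbf d')))^{M-2}\,\langle|Z-Z(\mathbf d')|\rangle_{g_\theta(\mathbf d')}\Big]d\theta.$$

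Let $z(r)$ be the lowest conditional median of $Z$ given $g_\theta=r$, and use $|Z-Z(\mathbf d')|\le|Z-z(r)|+|Z(\mathbf d')-z(r)|$. Each term contributes $\int(1-F_\theta(r))^{M-2}\langle|Z-z(r)|\rangle_r\,dF_\theta(r)$ to the expectation. Substituting $u=F_\theta(r)$ finishes the proof. ∎

We estimate $\Phi$ by tilting $\mu$. For $a\in(0,1]$, define
$$w=\int_0^ae^{-\theta v}dv,\qquad q=\frac wa\asymp\frac1{1+a\theta_+},\qquad\sigma^2=Nq,$$
$$\xi(d)=\frac1w\int_0^de^{\theta(v-a)}dv,\qquad\eta(d)=\frac1w\int_0^d(v-a)e^{\theta(v-a)}dv.$$
Thus $\xi$ is increasing and $\xi(a)=1$. Write $\xi_i=\xi(d_i)$, $\eta_i=\eta(d_i)$, $S=\sum_i\xi_i$ and $Y=\sum_i\eta_i$.

Call $\tau$ *admissible* if $\tau\in[1/2,1]$, or if $a=1$ and $\tau\in[0,1]$. Let $P$ be the product law whose marginals $P_i$ have densities $e^{-\tau\xi}\rho_i/z_i$, where the $z_i$ are normalizing constants. The next two lemmas hold uniformly in $\theta$, $a$ and admissible $\tau$.

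**Lemma A.2.** *We have $z_i\asymp a$ and $|\eta|\lesssim w(\sqrt\xi+\xi^2)$. The density $\phi_i$ of $\xi_i$ under $P$ satisfies*
$$\phi_i(t)\gtrsim q\quad(0<t<1),\qquad t\phi_i(t)\lesssim qe^{-t/3}\quad(t>0).$$
*Consequently, $\mathbb E_P\xi_i^k\asymp q$ for $k=1,\dots,4$, $\operatorname{Var}_P\xi_i\asymp q$, and $\mathbb E_P\eta_i^2\lesssim w^2q$.*

*Proof.* Let $v(t)$ be the inverse of $\xi$. On $[a,1]$ we have $\xi'\ge e^{-\Lambda}/w$, so $v(t)-a\lesssim wt$ for $t\ge1$. The interval $[0,a]$ contributes $\asymp a$ to $z_i$. If $a<1$, then $\tau\ge1/2$, and $[a,1]$ contributes $\lesssim w\lesssim a$. Thus $z_i\asymp a$, and on the range of $\xi$,
$$\phi_i(t)\asymp\frac{e^{-\tau t}}{a\,\xi'(v(t))}=qe^{-\tau t}e^{\theta(a-v(t))}.$$
This gives the lower bound on $\phi_i$. The upper bound follows from
$$\frac t{\xi'(v(t))}=\int_0^{v(t)}e^{-\theta y}dy\le w+e^\Lambda(v(t)-a)_+\lesssim w(1+t),$$
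because either $\tau\ge1/2$ or $t\le1$.

Finally, $\eta=\int_0^\xi(v(t)-a)\,dt$. Let $t\le1$. If $a\theta\le1$, then $a-v(t)\le a\lesssim w$. Otherwise $w\asymp1/\theta$ and
$$t=\frac{e^{\theta v(t)}-1}{e^{\theta a}-1}\le e^{\theta(v(t)-a)}.$$
In both cases, $a-v(t)\lesssim w\ln(e/t)$. Integrating this bound and the one for $t\ge1$ gives the estimate for $\eta$. The moment estimates follow directly. ∎

**Lemma A.3.** *There is a constant $\sigma_0\ge1$ such that $\sigma\ge\sigma_0$ implies $N\ge6$ and the following.*

1. *If $|I|\ge N/3$, then $P(\sum_{i\in I}\xi_i\in[t,t+1])\lesssim1/\sigma$ for all $t$.*
2. *Under $P$, the density of $S$ is $\gtrsim1/\sigma$ on $[\mathbb E_PS-\sigma,\mathbb E_PS]$.*

*Proof.* Since $q\lesssim1$, a large $\sigma_0$ forces $N\ge6$. By Lemma A.2, we can generate $\xi_i$ by tossing a coin with success probability $cq$. On success we draw uniformly from $[0,1]$, and otherwise from a residual law. By Chebyshev's inequality, the number of successes in $I$ is $\asymp\sigma^2$, except with probability $O(\sigma^{-2})$.

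Condition on all coins and residual draws. Outside this exceptional event, the sum over $I$ is a constant plus $\asymp\sigma^2$ uniform variables. The local limit theorem bounds its density by $C/\sigma$, which proves part 1.

For part 2, take $I=[N]$. The conditional mean of $S$ has variance at most $\operatorname{Var}_PS\lesssim\sigma^2$. With probability at least $1/2$, it is therefore within $C\sigma$ of $\mathbb E_PS$ and the exceptional event does not occur. For large $\sigma_0$, the local limit theorem then bounds the conditional density below by $c/\sigma$ on the stated interval. ∎

We now assign a tilt to each pair $(\theta,u)$. Let $Q(d)=\int_0^de^{\theta v}dv$, and consider the $u$-quantile of $\sum_iQ(d_i)$ under $\mu$.

If this quantile is at least the mean, set $\lambda=0$. Otherwise choose $\lambda>0$ so that tilting $\mu$ by $e^{-\lambda\sum_iQ(d_i)}$ moves the mean to the quantile. This is possible because the tilted mean decreases continuously to zero.

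If $\lambda Q(1)\le1$, set $a=1$. Otherwise define $a$ by $\lambda Q(a)=1$. Put $\tau=\lambda Q(a)$. Then $\tau$ is admissible, $\lambda Q=\tau\xi$, and $\tau=1$ whenever $a<1$.

Let $s$ be the $u$-quantile of $S$ under $\mu$. Since $S=N\xi(g_\theta)$, the event $A=\{S\le s\}$ equals $\{F_\theta(g_\theta)\le u\}$. By construction $s\ge\mathbb E_PS$, with equality if $\tau>0$. Writing $J=\mathrm{KL}(P\|\mu)=-\tau\mathbb E_PS-\sum_i\ln z_i$, we obtain
$$\frac{d\mu}{dP}=e^{-J+\tau(S-s)},\qquad u=e^{-J}\,\mathbb E_P[e^{\tau(S-s)};A]\le e^{-J}.\tag{2}$$

**Lemma A.4.** *This tilt satisfies $a\asymp u^{1/N}$. If $\sigma\ge\sigma_0$, then also:*

1. $u\asymp e^{-J}/(1+\tau\sigma)$.
2. $(1+\tau\sigma)^2\asymp\min\{\ln(e/u),\sigma^2\}$.
3. *The law of the first $\lfloor N/2\rfloor$ coordinates under $\mu(\cdot\mid A)$ is at most $C$ times their law under $P$.*

*Proof.* By (2) and Lemma A.2, $u\le e^{\tau\mathbb E_PS}\prod_iz_i\le(Ca)^N$. Conversely, for $\delta\le1/2$,
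$$\xi(\delta a)\lesssim\delta e^{-a\theta_+/2}/q\lesssim\delta q.$$
Since $s\gtrsim Nq$, the cube $[0,\delta a]^N$ lies in $A$ for a small constant $\delta$. Thus $u\ge(\delta a/\beta)^N$.

*Parts 1 and 3.* Apply Lemma A.3(1) to the last $\lceil N/2\rceil$ coordinates and sum over unit intervals. This gives
$$\mathbb E_P\big[e^{\tau(S-s)}\mathbf 1_A\mid d_1,\dots,d_{\lfloor N/2\rfloor}\big]\lesssim\min\Big\{1,\frac1\sigma\sum_{k\ge0}e^{-\tau k}\Big\}\lesssim\frac1{1+\tau\sigma}.$$
By Lemma A.3(2), the unconditional expectation is $\gtrsim\sigma^{-1}\int_0^\sigma e^{-\tau t}dt\gtrsim1/(1+\tau\sigma)$. Both parts now follow from (2).

*Part 2.* Differentiating the relative entropy in the tilt gives $J=\int_0^\tau t\operatorname{Var}_t(S)\,dt$, where $\operatorname{Var}_t$ is the variance under tilt $t$. All $t\in[\tau/2,\tau]$ are admissible, so $\tau^2\sigma^2\lesssim J\le\ln(1/u)$. Together with $\tau\le1$, this proves the upper estimate.

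If $a<1$, the lower estimate follows from $\tau=1$. If $a=1$, all $t\in[0,\tau]$ are admissible, so $J\lesssim\tau^2\sigma^2$. Part 1 then gives $\ln(e/u)\lesssim(1+\tau\sigma)^2$. ∎

Put $\chi=1+\theta_+u^{1/N}$. Lemma A.4 shows that $q\asymp1/\chi$ and $\sigma^2\asymp N/\chi$. We can now bound the switching rate.

**Lemma A.5.** *For all $\theta\ge-\Lambda$ and $u\in(0,1)$, we have $\Phi(\theta,u)\lesssim u\,b(\theta,u)$, where*
$$b(\theta,u)=u^{1/N}\left[\frac1\chi\sqrt{\min\{\ln(e/u),N/\chi\}}+\frac{N\ln N}{(N+\chi)^2}\right].$$

*Proof.* **Case A: $\sigma\ge\sigma_0$.** Differentiate $S=N\xi(g_\theta)$ in $\theta$, holding $a$ and $w$ fixed, and also in $\mathbf d$. This gives
$$Y=N\eta(g_\theta)+N\xi'(g_\theta)Z,\qquad\nabla S=N\xi'(g_\theta)\nabla g_\theta.$$
Since $g_\theta$ is constant on $\{S=s\}$, it follows that
$$\Phi(\theta,u)\le\int_{\{S=s\}}\frac{|Y-\mathbb E_PY|\,\rho}{|\nabla S|}\,dA.$$

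On this surface, $\rho$ equals $e^{-J}$ times the density of $P$, and $\sum_i\xi_i/s=1$. Insert this sum and solve for coordinate $i$ in the $i$th term, as in (1). With $t_i=s-\sum_{k\ne i}\xi_k$, we get
$$\Phi(\theta,u)\le\frac{e^{-J}}s\sum_i\mathbb E_P\Big[t_i\phi_i(t_i)\,|Y-\mathbb E_PY|\big|_{\xi_i=t_i}\Big].$$

Split $[N]\setminus\{i\}$ into sets $I,I'$, each of size at least $N/3$. Let $Y_I,Y_{I'}$ be the corresponding centered sums of the $\eta_k$. By Lemma A.2, the $i$th expectation is at most
$$Cq\,\mathbb E_P\big[(|Y_I|+|Y_{I'}|+w)\,e^{-t_i/4};\ t_i>0\big].$$
Given the coordinates in either set, Lemma A.3(1) for the other set bounds the mean of $e^{-t_i/4}\mathbf 1_{t_i>0}$ by $C/\sigma$. Also, $\mathbb E_P|Y_I|$ and $\mathbb E_P|Y_{I'}|$ are $\lesssim w\sigma$. Each of the $N$ expectations is therefore $\lesssim qw$.

Since $s\gtrsim Nq$, we conclude that
$$\Phi(\theta,u)\lesssim e^{-J}w\asymp u\,aq\,(1+\tau\sigma).$$
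By Lemma A.4, this is at most a constant times $u$ times the first term of $b$.

**Case B: $\sigma<\sigma_0$.** Let $\omega_i(\theta)=\partial_ig_\theta=e^{\theta d_i}/\sum_ke^{\theta d_k}$. Then
$$g_\theta=\int_0^1\sum_i\omega_i(t\theta)\,d_i\,dt.\tag{3}$$
The weighted mean $\sum_i\omega_i(\theta)d_i$ is nondecreasing in $\theta$, because its derivative is the weighted variance. For $\theta\le0$, all weights are $\asymp1/N$. Hence, for every $\theta\ge-\Lambda$,
$$\frac1N\sum_id_i\lesssim g_\theta\lesssim\sum_i\omega_i(\theta)d_i,\qquad g_\theta\le\max_id_i.$$

Let $r=F_\theta^{-1}(u)$. Comparing $\{g_\theta\le r\}$ with a cube and a simplex gives $(r/\beta)^N\le u\le(Cr)^N$, so $r\asymp u^{1/N}$. By (1),
$$r\langle1\rangle_r\lesssim\sum_i\langle d_i\,\partial_ig_\theta\rangle_r=\sum_i\mathbb E[D_i\rho_i(D_i)]\le\beta^2\sum_i\mathbb E\int_0^{D_i}\rho_i\le\beta^2Nu.$$

Direct differentiation gives $0\le Z=\theta^{-2}\sum_i\omega_i\ln(N\omega_i)\le\theta^{-2}\ln N$. Differentiating (3) gives $Z\le\max_id_i^2\lesssim N^2r^2$ on the level set. Thus
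$$\Phi(\theta,u)\le\langle Z\rangle_r\lesssim u\cdot u^{1/N}N\min\Big\{\frac{\ln N}{(\theta u^{1/N})^2},\,N^2\Big\}.$$
In the present case, $\chi\gtrsim N$. If $\chi\ge2$, then $\theta u^{1/N}=\chi-1\gtrsim N+\chi$. If $\chi<2$, then $N$ is bounded. In both situations the second term of $b$ suffices. ∎

For the lower bound, assume that $N$ exceeds a large constant, and set
$$u=\frac1M,\qquad n=\Big\lceil\sqrt m\,\ln\big(e\sqrt{N/m}\big)\Big\rceil\ge\frac\Psi2,\qquad\theta_k=M^{1/N}e^{k/\sqrt m}\quad(0\le k<n).$$
Let $A_k$ and $P^{(k)}$ be the event and tilt assigned to $(\theta_k,u)$, so that $\mu(A_k)=1/M$. At each grid point we have $\chi\lesssim\sqrt{N/m}$, and hence $\sigma^2\gtrsim\sqrt{Nm}\ge m$. Lemma A.4 therefore gives
$$\sigma\ge\sigma_0,\qquad(1+\tau\sigma)^2\gtrsim m,\qquad\theta w=1-e^{-\theta a}\asymp1.\tag{4}$$

**Lemma A.6.** *For every $k$, $\sum_l\mu(A_k\cap A_l)\lesssim1/M+n/M^2$.*

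*Proof.* **A bound for all pairs.** Let $k<l$ and $\delta=1-\theta_k/\theta_l$. We use $a,w,q,\tau,\sigma,\xi$ for the quantities at $\theta_l$. We claim that
$$1-\int\sqrt{dP_i^{(k)}dP_i^{(l)}}\gtrsim q\tau^2\delta^2.\tag{5}$$

We may assume $\tau>0$. The function $h=\ln(dP_i^{(k)}/dP_i^{(l)})$ satisfies
$$h'(d)=\tau\xi'(d)\big(1-Be^{-\delta\theta_ld}\big)$$
for some $B\ge0$. On $[a-w,a]\subseteq[0,1]$, we have $\xi'\gtrsim1/w$, and $P_i^{(l)}$ has density $\gtrsim1/a$.

The last factor in $h'$ is either identically $1$ or has exactly one real zero. In the latter case, one of the two outer quarters of $[a-w,a]$ is at distance at least $w/4$ from that zero. Since $\theta_lw\asymp1$, in either case there is a quarter on which $h'$ has constant sign and $|h'|\gtrsim\tau\delta/w$. Hence $|h|\gtrsim\tau\delta$ on a subset of length $w/8$, which has probability $\gtrsim q$. The left side of (5) equals $\frac12\mathbb E_{P_i^{(l)}}(1-e^{h/2})^2$, so the claim follows.

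Project the measure $M\mu(\cdot\cap A_k\cap A_l)$ onto the first $\lfloor N/2\rfloor$ coordinates. By Lemma A.4(3), its density is at most a constant times each of the two tilted densities. It is therefore at most a constant times their geometric mean. Integrating, and using (5) and (4), gives
$$M\mu(A_k\cap A_l)\lesssim e^{-c\tau^2\sigma^2\delta^2}\lesssim e^{-c'm\delta^2}\le e^{-c''(k-l)^2}+e^{-c''m}.\tag{6}$$

Consequently, any $O(m^{3/2})$ indices contribute $O(1/M)$ to the sum in the lemma. If $M\ge N^{1/8}$, then $n\lesssim m^{3/2}$, and we are done.

**Distant pairs when $M<N^{1/8}$.** Now $m=\ln M$ and $1\le\theta_k\lesssim\sqrt N$. Fix a large constant $C_1$. Only $O(m^{3/2})$ grid points lie within a factor $C_1M^4$ of a given one. It remains to show that $\mu(A_k\cap A_l)\lesssim M^{-2}$ whenever $\theta_l\ge C_1M^4\theta_k$.

Apply Lemma A.2 with $a=1$ and $\tau=0$, so that $P=\mu$. For $j\in\{k,l\}$, it gives summands $\xi_i^{(j)}\in[0,1]$ whose mean, variance and third moment are $\asymp1/\theta_j$. The event $A_j$ is a threshold event for their sum.

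We have $|\operatorname{Cov}(\xi_i^{(k)},\xi_i^{(l)})|\le\mathbb E\xi_i^{(l)}\lesssim1/\theta_l$. The two sums therefore have correlation at most $C\sqrt{\theta_k/\theta_l}\le M^{-2}$ in absolute value. Their joint Berry–Esseen error is
$$O(\sqrt{\theta_l/N})=O(N^{-1/4})=O(M^{-2}).$$
A bivariate normal law with this correlation is within $O(M^{-2})$ in total variation of the product of its marginals. Hence $\mu(A_k\cap A_l)=\mu(A_k)\mu(A_l)+O(M^{-2})=O(M^{-2})$. ∎

We now combine the lemmas.

*Proof of Theorem 4.1.* **Upper bound.** For $\ell\ge1$, put $\ell'=\min\{\ell,N\}$ and
$$\psi(\ell)=\int_1^\infty\sqrt{\min\{\ell,N/\chi\}}\,\frac{d\chi}\chi=\sqrt{\ell'}\,\big(2+\ln(N/\ell')\big).$$
The integral form shows that $\psi$ is concave and nondecreasing. In particular, $\psi\ge2+\ln N$. Substituting $\chi$ for $\theta$ on $[0,\infty)$, and using $\chi=1$ on $[-\Lambda,0]$, gives
$$\int_{-\Lambda}^\infty b(\theta,u)\,d\theta\lesssim\psi(\ln(e/u)).$$

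Let $u$ have the Beta density $M(M-1)u(1-u)^{M-2}$. Then $\mathbb E\ln(e/u)=h_M:=\sum_{j\le M}1/j\asymp\ln M$. Lemmas A.1 and A.5 and Jensen's inequality give
$$\mathbb E\,W\lesssim\int_{-\Lambda}^\infty\mathbb E_u\,b(\theta,u)\,d\theta\lesssim\psi(h_M)\lesssim\Psi.\tag{7}$$
Since $\Psi\gtrsim1$ and $K^*\le\min\{M,W+1\}$, both upper bounds follow.

**Lower bound.** For bounded $N$ we have $\Psi=O(1)$, so $K^*\ge1$ suffices. Otherwise, the Cauchy–Schwarz inequality and Lemma A.6 give
$$\mu\Big(\bigcup_kA_k\Big)\ge\frac{(n/M)^2}{\sum_{k,l}\mu(A_k\cap A_l)}\gtrsim\frac n{M+n}.$$
Condition on the vector of $\pi_1$, and suppose it lies in some $A_k$. With probability $(1-1/M)^{M-1}\ge1/e$, no other policy lies in $A_k$. Then $\pi_1$ is uniquely optimal at $\theta_k$ and belongs to every exact portfolio. Summing over policies gives
$$\mathbb E\,K^*\gtrsim\frac{Mn}{M+n}\gtrsim\min\{M,\Psi\}.\qquad∎$$

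*Proof of Corollary 4.2.* The measure $\mathbb E_u\,b(\theta,u)\,d\theta$ in (7) depends only on $M,N,\kappa$ and has mass $O(\Psi)$. Divide $[-\Lambda,\infty)$ into $K$ intervals of equal mass, and choose an interior point in each. By Lemmas A.1 and A.5, a given interval contains a switch with probability $O(\Psi/K)$. If it contains none, the almost surely unique optimal policy at the chosen point is optimal throughout the interval. By continuity it is also optimal at the endpoints, including $p=-\infty$. ∎

### A.2. Proof of Theorem 4.3

Assume first that all laws are atomless. For nonempty $I\subseteq[N]$, consider a pool of $n$ policies ranked by $T_I$. Let $V_I(n)$ be its expected number of switches, and let $K_I(n)$ be the expected number of policies that are uniquely optimal on some open interval.

**Lemma A.7.** *For disjoint nonempty sets $I,I'$,*
$$K_{I\cup I'}(M)\le h_M+2\sum_{n=2}^M\frac{V_I(n)+V_{I'}(n)}n.$$

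*Proof.* Almost surely, there is no tie under $T_I$ or $T_{I'}$ at $p=1$, and no two such ties occur at the same $p$. To see the latter, fix the entries of one pair in one of the two sets. They determine finitely many tie points. Any other tie involves a further independent atomless entry, in which the score is strictly increasing.

Away from ties, let $\mathcal F(p)$ be the set of policies that no other policy beats under both $T_I$ and $T_{I'}$. It contains the maximizer of $T_{I\cup I'}=T_I+T_{I'}$. At $p=1$, the two rankings are independent uniform permutations. The policy in position $j$ of the first ranking lies in $\mathcal F(1)$ with probability $1/j$, so $\mathbb E|\mathcal F(1)|=h_M$.

As $p$ decreases, $\mathcal F$ changes only when two adjacent policies swap in one ranking, and each swap adds at most one member. It remains to count the swaps that change $\mathcal F$.

Condition on all entries in $I$, and consider a swap in the $T_I$ ranking with $k$ policies above it. Only the member of the pair that is lower under $T_{I'}$ can enter or leave $\mathcal F$. It can do so only if both members beat those $k$ policies under $T_{I'}$. The $T_{I'}$ ranking at this value of $p$ is still uniform, so this event has probability
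$$\frac2{(k+1)(k+2)}=2\int_0^1t^2(1-t)^k\,\frac{dt}t.$$

Now retain each policy independently with probability $t$. The swap is a switch of the retained pool with probability exactly $t^2(1-t)^k$. Summing over swaps and taking expectations bounds the expected number of changes caused by $T_I$ by
$$2\int_0^1\sum_{n=2}^M\binom Mnt^n(1-t)^{M-n}\,V_I(n)\,\frac{dt}t=2\sum_{n=2}^M\frac{V_I(n)}n.$$
The same argument applies to $I'$. ∎

*Proof of Theorem 4.3.* **Upper bound.** Apply the Davenport–Schinzel bound to the curves that appear on the envelope. This gives
$$V_I(M)\le C_N\log^*M\cdot K_I(M).$$
For a singleton $I$, we have $V_I=0$. Splitting $I$ into halves and using Lemma A.7, induction on $k$ yields
$$1+V_I(M)=O_N\big((\ln M\cdot\log^*M)^k\big)\qquad\text{whenever }|I|\le2^k.$$
Taking $I=[N]$ proves the bound for atomless laws.

For general laws, multiply each entry by $e^{\varepsilon\zeta}$, using an independent uniform $\zeta\in[0,1]$ for each entry. Let $\varepsilon\to0$ along a sequence. A set of indices that is an exact portfolio for infinitely many of the perturbed pools is exact for the original pool, by continuity of $f(\cdot,p)$. Thus $K^*\le\liminf K^*_\varepsilon$, and Fatou's lemma completes the proof.

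**Lower bound.** Let $N=3$, and put
$$B=\Big\lfloor\frac{\ln M}{3\ln\ln M}\Big\rfloor,\qquad R=M^{1/B}\ge(\ln M)^3,\qquad\gamma=\frac1{B+1}.$$
Each policy draws independent $c_1,c_2,c_3\in\{0,\dots,B\}$ with $\Pr(c_i\ge k)=R^{-k}$ for $0\le k\le B$. Its returns are
$$x_i=\exp\big(b_i+\varepsilon c_i+\varepsilon^2e_i(c_i)\big),\qquad(b_1,b_2,b_3)=(1,\gamma,0),$$
where
$$e_1(c)=-(1-\gamma)c^2,\qquad e_2(c)=\gamma(1-\gamma)c^2,\qquad e_3(c)=-\gamma(B-c)^2.$$
We take $\varepsilon>0$ small in terms of $B$, so that all returns lie in $[1/2,3]$.

Write $X=c_1+\gamma c_2$. For $0\le t\le2B$ and $p=\varepsilon t<1$, Taylor expansion gives
$$T_{[3]}(\mathbf x,p)=\text{const}(p)+\varepsilon\sum_ic_i+\varepsilon^2\Big(tX+\sum_ie_i(c_i)\Big)+O_B(\varepsilon^3).$$
On triples with $\sum_ic_i=B$, the value $X\in[0,B]$ determines the triple, and $\sum_ie_i(c_i)=-X^2$. The function $tX-X^2$ is uniquely maximized at $X=t/2$. For small $\varepsilon$, each triple of sum $B$ is therefore uniquely optimal at $p=2\varepsilon X$ among all triples of sum at most $B$.

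Each triple of sum $B$ has probability at least $R^{-B}/8=1/(8M)$. It thus appears in the pool with probability at least $1-e^{-1/8}>1/9$. Any triple of larger sum dominates a triple of sum $B+1$. By a union bound, the pool contains such a triple with probability at most
$$M\binom{B+3}2R^{-B-1}=\frac1R\binom{B+3}2=o(1).$$
It follows that $\mathbb E\,K^*\ge(1/9-o(1))\binom{B+2}2$.

For $N>3$, add stakeholders with constant return $1$. For $N=2$, delete the second stakeholder and set $c_2=0$. The same argument then applies to the $B+1$ pairs of sum $B$. ∎

**Remark.** Any $M$ distinct triples of sum $B$ in this construction form a pool with $K^*=M$. Drawing policies uniformly from those triples and letting $B\to\infty$ gives i.i.d. vectors with dependent coordinates for which $\mathbb E\,K^*\to M$. Independence across stakeholders therefore cannot simply be dropped.
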